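# HOW FULL IS A FULL-RANK UPDATE? THE SHARP STABLE RANK OF COLUMN-NORMALIZED RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank optimizers such as OrthVMS recover full-rank updates by projecting an $r$-dimensional coarse space out of the gradient and dividing each residual column by its own magnitude. However, when the coarse space comes from the SVD, the resulting matrix can have stable rank arbitrarily close to one. We ask what the best coarse space can guarantee, and show that the answer is exactly $r+1$ in the low-rank regime. If $m\ge 48(r+1)$, any $n$ vectors in $\mathbb R^m$ can be projected along an $r$-dimensional subspace so that their normalized residuals form a matrix of squared spectral norm at most $n/(r+1)$. The constant is optimal. The theorem places no condition on the vectors, and it also covers normalization by second-moment statistics. It is a low-rank, orthogonal counterpart of Forster's theorem on radial isotropy. An explicit randomized refresh rule attains the bound within a factor of 12 for every $r\le m/4$. We deduce a spectral justification of the factor $\sqrt{r/m}$ in OrthVMS and a sharp bound on Gaussian partial correlations.

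## 1 INTRODUCTION

Optimizer states occupy much of the memory used to train large language models. GaLore (Zhao et al., 2024) reduces this cost by keeping adaptive moments only in the span of $r$ leading singular vectors of the gradient $G\in\mathbb R^{m\times n}$. OrthVMS (Anonymous, 2026) calls this span the coarse space and adds a correction in its complement, the fine space. Each residual column is divided by the square root of its own energy statistic, and the result is weighted by $\sqrt{r/m}$. This gives a full-rank update at the price of $n$ additional scalars.

Algebraic rank does not measure how many directions an update effectively uses. A better measure is the stable rank $\|D\|_F^2/\|D\|_2^2$. Column normalization fixes the Frobenius norm of the fine update, so its stable rank determines its spectral norm, the quantity controlled by Muon (Jordan et al., 2024).

Normalization does not prevent columns from being nearly parallel. Removing leading singular vectors does not prevent it either, because the next singular vector may dominate what remains. Other coarse spaces are harder to analyze, since changing the space changes all $n$ normalizing factors. This raises the question studied here:

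*How large a stable rank can the choice of an $r$-dimensional coarse space guarantee for the normalized residual?*

Table 1: Guaranteed bounds on $\Lambda$, the largest eigenvalue of the average second moment of the normalized columns. Its reciprocal is the stable rank when no column vanishes.

| Operation before normalization | Stored scalars | Bound on $\Lambda$ | Condition on the data |
|---|---|---|---|
| Invertible map (Forster, 2002) | $m^2$ | $1/m$ | general position |
| Removal of $r$ singular vectors | $mr$ | $1$ (tight) | none |
| Projection, $m\ge2r+1$ (Fan & Pall, 1957) | $mr$ | $1/(r+1)$ | proportional column second moments |
| **Theorem 1**, $m\ge48(r+1)$ | $mr$ | $1/(r+1)$ (tight) | none |
| **Algorithm 1**, $m\ge4r$ | $mr$ | $12/(r+1)$ in expectation | none, given a stabilizer |

Table 1 summarizes the answer. The coarse spaces we construct are tilted away from the dominant directions, so that these directions are damped to a common level and remain in the residual.

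The contributions are the following.

- **The exact guarantee.** The best stable rank that can be guaranteed is $r+1$ when $m\ge48(r+1)$. It has order $\min\{r+1,m-r\}$ for every rank.
- **An explicit refresh rule.** A reweighted eigenvalue iteration followed by a random tilt comes within a constant factor and adds no persistent state.
- **A spectral bound for the whole update.** In a suitable basis, the coarse and fine updates of OrthVMS obey the same spectral bound. The weight $\sqrt{r/m}$ is asymptotically the largest that permits this.

## 2 RELATED WORK

**Residual corrections.** Fira (Chen et al., 2024) rescales the discarded gradient using coarse statistics. Alice (Gong et al., 2025) and OrthVMS scale it using its own column energies. Pro-KLShampoo (Sun & Wei, 2026) studies a preconditioner that is scalar outside a subspace and shows that the optimal subspace for its KL objective is an eigenspace. For stable rank, eigenspaces can lose a factor approaching $r+1$.

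**Normalization and orthogonalization.** Nakamori et al. (2026) identify the spectral norm left by column normalization as a source of inefficiency in Dion. Chang et al. (2026) show that normalization corrects marginal scales and leaves correlations to the orthogonalization step. We determine how far one low-rank projection can reduce these correlations.

**Radial isotropy.** Any $n\ge m$ vectors in general position have a linear image whose normalized vectors have second moment $I/m$ (Tyler, 1987; Barthe, 1998; Forster, 2002). This uses an unrestricted invertible map. Klartag (2010) finds nearly radial marginals of absolutely continuous measures, in dimension much smaller than the ambient one. Here the map must be an orthogonal projection that keeps all but $r$ dimensions. When all columns have proportional second moments, our bound follows from the converse of Cauchy interlacing (Fan & Pall, 1957).

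**Borrowed tools.** The iteration in Section 4.1 is a constrained version of Tyler's, analyzed by majorization–minimization as in Sun et al. (2016). Section 4.2 uses the classical dilation of a positive contraction to a projection (Halmos, 1950). The rotation of the coarse basis uses a theorem of Rattray (1954). The main new step is a fixed-point argument with two nested subspaces, which gives the exact constant for data of full rank.

## 3 PRELIMINARIES

### 3.1 THE COARSE AND FINE UPDATES

Let $1\le r<m$. Let $G$ be a possibly random matrix with columns $g_1,\dots,g_n$ and finite second moments $C_j=\mathbb E[g_jg_j^\top]$. A *coarse basis* is a matrix $P=[p_1,\dots,p_r]$ with orthonormal columns, chosen as a function of the $C_j$. Its *fine projector* is $\Pi=I-PP^\top$. For a stabilizer $\epsilon\ge0$, with $0/0=0$, define

$$N[a,j]=\frac{p_a^\top g_j}{\sqrt{p_a^\top C_jp_a}+\epsilon},\qquad B[:,j]=\frac{\Pi g_j}{\sigma_j+\epsilon},\qquad \sigma_j^2=\frac{\operatorname{tr}(\Pi C_j)}{m-r}. \tag{1}$$

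The update is $D=D^c+D^f$, where $D^c=\alpha_cPN$ and $D^f=\tau\alpha_c\sqrt{r/m}\,B$, with $\alpha_c>0$ and $\tau\ge0$.

For deterministic $G$, this is the OrthVMS step with its three decay factors set to zero. For random $G$, it is the momentum-free step in which each moving average is replaced by the expectation it estimates.

### 3.2 CONCENTRATION OF THE NORMALIZED RESIDUAL

Omitting terms with zero denominator, set

$$\mathcal M(\Pi)=\frac1n\sum_{j=1}^n\frac{\Pi C_j\Pi}{\operatorname{tr}(\Pi C_j)},\qquad \Lambda(\Pi)=\|\mathcal M(\Pi)\|_2. \tag{2}$$

Then

$$\mathbb E[BB^\top]\preceq n(m-r)\mathcal M(\Pi), \tag{3}$$

with equality when $\epsilon=0$.

If no term is omitted, $\mathcal M(\Pi)$ has trace one. In that case $1/\Lambda(\Pi)$ equals the stable rank $\mathbb E\|B\|_F^2/\|\mathbb E[BB^\top]\|_2$ at $\epsilon=0$. No term is omitted when every $C_j\succ0$. At most $r$ are omitted for a deterministic gradient with columns in general position.

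The best worst-case guarantee is

$$\Lambda^*(m,r)=\sup_{n,\ C_1,\dots,C_n\succeq0}\ \min_{\Pi}\Lambda(\Pi),$$

where $\Pi$ ranges over orthogonal projectors of rank $m-r$. The minimum is attained by Lemma A.1.

For a symmetric matrix $S$, we write $S=S_+-S_-$ for its positive and negative parts.

## 4 METHOD

We first damp the dominant directions with a matrix that differs from the identity in low rank. We then realize this damping by an orthogonal projection.

### 4.1 SOFT DEFLATION

Suppose that every $C_j\succ0$, and fix a level $0<\rho<m$. For $0\prec A\preceq I$, define

$$\Sigma_\rho(A)=\frac\rho n\sum_{j=1}^n\frac{C_j}{\operatorname{tr}(AC_j)},\qquad A^+=\min\{I,\Sigma_\rho(A)^{-1}\}, \tag{4}$$

where the minimum is applied to eigenvalues. Lemma A.2 shows that $A\mapsto A^+$ has a fixed point, and that a fixed point satisfies

$$\operatorname{rank}(I-A)\le\rho,\qquad \frac1n\sum_{j=1}^n\frac{A^{1/2}C_jA^{1/2}}{\operatorname{tr}(AC_j)}\preceq\frac I\rho. \tag{5}$$

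### 4.2 TILTING THE COARSE SPACE

Suppose that $\operatorname{rank}(I-A)\le r\le m/2$. Take an orthogonal matrix $[U,Y,Z]$ in which $U$ and $Y$ have $r$ columns and $\operatorname{range}(I-A)\subseteq\operatorname{range}(U)$. Write $A_U=U^\top AU$ and $g_U=U^\top g$, and define $g_Y,g_Z$ likewise. Set

$$P=U(I-A_U)^{1/2}-YA_U^{1/2},\qquad Q=\big[\,UA_U^{1/2}+Y(I-A_U)^{1/2},\ Z\,\big]. \tag{6}$$

The two square roots commute, so $[P,Q]$ is orthogonal and $\Pi=QQ^\top$. With $h=A^{1/2}g$, the fine coordinates of $g$ are

$$Q^\top g=Lh,\qquad Lh:=\big(h_U+(I-A_U)^{1/2}h_Y,\ h_Z\big). \tag{7}$$

The map $L$ is an isometry on vectors with $h_Y=0$. The projection therefore reproduces the damping exactly when the data have no component along $Y$. A random $Y$ limits the interference for general data.

### 4.3 ALGORITHM

**Algorithm 1** Tilted projection refresh

**Input** $C_1,\dots,C_n\succ0$ and a rank $r\le m/4$

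1. Set $\rho\leftarrow0.98(r+1)$ and $A\leftarrow I$.
2. Compute $A^+$ by Eq. (4), and test whether $0.99A^+\preceq A\preceq1.01A^+$.
3. Set $A\leftarrow A^+$. If the test failed, return to step 2.
4. Choose $r$ orthonormal columns $U$ whose span contains $\operatorname{range}(I-A)$.
5. Draw $r$ orthonormal columns $Y$ uniformly from the orthogonal complement of $U$.
6. **Return** $P$ from Eq. (6).

For singular data and $\epsilon>0$, the algorithm is applied to $C_j+\epsilon^2I$. Eq. (3) remains valid with $\mathcal M$ computed from these matrices, because $\sigma_j^2+\epsilon^2\le(\sigma_j+\epsilon)^2$.

### 4.4 MEMORY AND COMPUTATIONAL COST

The output is an ordinary $m\times r$ basis, so the persistent state is unchanged. When $C_j=g_jg_j^\top+\epsilon^2I$, each iteration amounts to an SVD of a column-reweighted gradient. It uses $O(m^2n+m^3)$ operations and $O(m^2+n)$ temporary scalars beyond the gradient.

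## 5 STABLE-RANK ANALYSIS

The main result determines the optimal guarantee. The proofs for this section are in Appendix A.

**Theorem 1** (Sharp stable rank). *Let $C_1,\dots,C_n\succeq0$ be $m\times m$ matrices. Suppose that either*

*(a) $m\ge48(r+1)$, or*

*(b) $\operatorname{rank}\big(\sum_jC_j\big)\le m-r$.*

*Then some orthogonal projector $\Pi$ of rank $m-r$ satisfies*

$$\Lambda(\Pi)\le\frac1{r+1}.$$

*Moreover, $\Lambda^*(m,r)=1/(r+1)$ whenever $m\ge48(r+1)$.*

The explicit rule covers a larger range of ranks and loses a constant factor.

**Theorem 2** (Explicit refresh). *Let $r\le m/4$, and let every $C_j\succ0$ have condition number at most $\chi$. Algorithm 1 stops after $O(r\log(m\chi))$ iterations, and its output satisfies $\mathbb E_Y\Lambda(\Pi)\le12/(r+1)$.*

**Corollary 1** (All ranks). *For every $1\le r<m$,*

$$\frac1{\min\{r+1,m-r\}}\le\Lambda^*(m,r)\le\frac{36}{\min\{r+1,m-r\}}.$$

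The fine update depends only on the span of $P$. The remaining freedom to rotate the basis controls the coarse update.

**Theorem 3** (The whole update). *Assume (a) or (b) of Theorem 1. Assume also that $\epsilon>0$ or that every $C_j\succ0$. Then there is a coarse basis for which $\mathbb E[NN^\top]$ is diagonal and*

$$\|\mathbb E[D^cD^{c\top}]\|_2\le\alpha_c^2n,\qquad \|\mathbb E[D^fD^{f\top}]\|_2\le\tau^2\alpha_c^2n,\qquad \|\mathbb E[DD^\top]\|_2\le(1+\tau^2)\alpha_c^2n.$$

For a deterministic gradient and the default $\tau=1$, this gives $\|D\|_2\le\alpha_c\sqrt{2n}$, independently of $r$.

OrthVMS obtains its factor $\sqrt{r/m}$ by balancing Frobenius norms. Theorem 1 gives the factor a second meaning. Take $\epsilon=0$, $m\ge48(r+1)$, and a general fine update $\alpha_fB$. By Eq. (3), its second moment can be kept within the coarse bound $\alpha_c^2n$ for all data if and only if

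$$\alpha_f\le\alpha_c\sqrt{\frac{r+1}{m-r}}.$$

This threshold equals $\alpha_c\sqrt{r/m}$ up to a factor $1+O(1/r+r/m)$.

## 6 EXAMPLES AND CONSEQUENCES

### 6.1 SHARPNESS AND THE SVD RULE

**Proposition 1.** *Let $1\le r<m$.*

*(i) $\Lambda^*(m,r)\ge1/\min\{r+1,m-r\}$.*

*(ii) For every $n>r$, some deterministic gradient has $\Lambda(\Pi)\ge(1-r/n)/(r+1)$ for every fine projector.*

*(iii) For every $0<t<1$, some full-rank gradient with equal column norms has $\Lambda(\Pi)\ge1-t^2$ whenever the coarse space is spanned by $r$ of its left singular vectors.*

*Proof.* (i) Taking $C_j=I$ gives $\Lambda=1/(m-r)$. Next let every $C_j$ be the projector onto one fixed $(r+1)$-dimensional subspace. Every fine space meets this subspace nontrivially. Hence $\|\Pi C_j\Pi\|_2=1$, while $\operatorname{tr}(\Pi C_j)\le r+1$.

(ii) Take $n$ columns in an $(r+1)$-dimensional subspace, any $r+1$ of them independent. A coarse space contains at most $r$ of them. Thus $\mathcal M(\Pi)$ has trace at least $1-r/n$ and rank at most $r+1$.

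(iii) Let $H$ consist of $m$ rows of a Hadamard matrix of order $n\ge m$, and put $G=\operatorname{diag}(1,t,\dots,t^{m-1})H$. The left singular vectors are the coordinate vectors. After any $r$ of them are removed, all residual columns have the same norm. Hence $\mathcal M(\Pi)$ is diagonal, has trace one, and has nonzero entries proportional to distinct powers of $t^2$. Its largest entry is at least $1-t^2$. □

By Lemma A.1, the bound in (ii) survives small perturbations with arbitrarily small loss. Sharpness therefore does not depend on exact rank deficiency.

### 6.2 RESIDUAL ENERGY

The coarse space of Theorem 1 also approximates the columns well, in the following sense. No much smaller subspace can substantially reduce the residuals of many columns.

**Corollary 2.** *Suppose that $\Lambda(\Pi)\le1/(r+1)$. For every orthogonal projector $\Pi'$ of rank $m-q$ and every $0<\gamma<1$, the fraction of columns with $\operatorname{tr}(\Pi'C_j)<\gamma\operatorname{tr}(\Pi C_j)$ is at most $q/((1-\gamma)(r+1))$.*

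*Proof.* Let $\Pi''$ project onto the intersection of the two ranges. Then $\Pi''\preceq\Pi'$, and $\Delta=\Pi-\Pi''$ is a projector of rank at most $q$. Each column in question has $\operatorname{tr}(\Delta C_j)>(1-\gamma)\operatorname{tr}(\Pi C_j)>0$. The claim follows from $\operatorname{tr}(\Delta\mathcal M(\Pi))\le q/(r+1)$. □

### 6.3 GAUSSIAN PARTIAL CORRELATIONS

Correlation rounding and stochastic localization make conditional covariances small by revealing limited information (Barak et al., 2011; Eldan, 2020). Small covariances do not imply small correlation coefficients, because the conditional variances shrink as well. For Gaussian vectors, Theorem 1 controls the coefficients themselves.

**Corollary 3.** *For every centered Gaussian vector $\xi\in\mathbb R^n$ and every $r\ge1$, there is a vector $\eta\in\mathbb R^r$, linear in $\xi$ up to independent Gaussian noise, such that the correlation matrix $R$ of $\xi$ given $\eta$ satisfies*

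$$\|R\|_2\le\frac n{r+1},\qquad \frac1{n^2}\sum_{i,j}R_{ij}^2\le\frac1{r+1}.$$

*Coordinates with zero conditional variance contribute zero rows and columns. Both constants are optimal as $n\to\infty$.*

*Proof.* Write $\xi=G^\top\omega$ with $\omega$ standard Gaussian, where $G$ is padded with $r$ zero rows. Apply Theorem 1(b) and set $\eta=P^\top\omega$. The conditional covariance is $G^\top\Pi G$, so $R$ is the Gram matrix of the normalized residuals. Therefore $\|R\|_2=n\Lambda(\Pi)$ and $\|R\|_F^2\le n\|R\|_2$.

For the columns in Proposition 1(ii), every choice of $\eta$ leaves $R$ with rank at most $r+1$ and trace at least $n-r$. This proves optimality. □

## 7 LIMITATIONS AND FUTURE WORK

For unrestricted data with $m<48(r+1)$, we determine $\Lambda^*$ only up to a constant factor. This range includes the ratios near $r/m=1/4$ used in the OrthVMS experiments. We do not know whether the lower bound in Corollary 1 is always attained. The proof of Theorem 1(a) uses Brouwer's theorem and gives no efficient algorithm for the exact constant.

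The results concern one update with matched statistics. They do not cover moments carried across refreshes. For random gradients they bound $\|\mathbb E[DD^\top]\|_2$, which can be smaller than $\mathbb E\|D\|_2^2$. We report no training experiments and make no claim that the tilted basis lowers training loss.

## 8 CONCLUSION

The fine update of OrthVMS can be algebraically full and still concentrate on a single direction. In the low-rank regime, a suitable coarse space always prevents this, and the best stable rank it can guarantee is exactly $r+1$. The same choice of space, with a rotated basis, puts the coarse and fine updates under a common spectral bound.

## A THEORETICAL RESULTS

We first establish the properties of soft deflation and random splitting. We then construct the nested subspaces and prove the theorems. All arithmetic is exact.

### A.1 LIMITS AND SOFT DEFLATION

**Lemma A.1** (Lower semicontinuity). *The quantity $\Lambda(\Pi)$ is lower semicontinuous jointly in $\Pi$ and $(C_j)$. Its minimum over projectors of rank $m-r$ is attained and is lower semicontinuous in $(C_j)$.*

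*Proof.* Along a convergent sequence, every term of Eq. (2) with a nonzero limiting denominator converges. The other terms are positive semidefinite and are omitted in the limit. This proves the first claim. The rest follows because the projectors of a given rank form a compact set. □

**Lemma A.2** (Soft deflation). *Let every $C_j\succ0$ have condition number at most $\chi$, and let $0<\rho<m$. Rescale the $C_j$ so that $I\preceq C_j\preceq\chi I$, which leaves Eq. (4) unchanged. For $0\prec A\preceq I$, put*

$$\Psi(A)=\frac\rho n\sum_j\log\operatorname{tr}(AC_j)-\log\det A.$$

*Then $\Psi\ge0$ and $\Psi(I)\le\rho\log(m\chi)$. If $\mu_i$ are the eigenvalues of $(A^+)^{-1}A$, then*

$$\Psi(A)-\Psi(A^+)\ge\sum_i(\mu_i-1-\log\mu_i). \tag{A.1}$$

*The map $A\mapsto A^+$ has a fixed point, and every fixed point satisfies Eq. (5).*

*Proof.* Since $\operatorname{tr}(AC_j)\ge\operatorname{tr}A\ge(\det A)^{1/m}$, we have

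$$\Psi(A)\ge-(1-\rho/m)\log\det A\ge0.$$

In particular, the sublevel sets of $\Psi$ are compact. The bound on $\Psi(I)$ follows from $\operatorname{tr}C_j\le m\chi$.

Write $\Sigma=\Sigma_\rho(A)$, so that $\operatorname{tr}(A\Sigma)=\rho$. Applying $\log x\le x-1$ to each ratio $\operatorname{tr}(A^+C_j)/\operatorname{tr}(AC_j)$ gives

$$\Psi(A)-\Psi(A^+)\ge\operatorname{tr}\big((A-A^+)\Sigma\big)-\sum_i\log\mu_i.$$

Let $\Xi=(I-\Sigma)_+$. Then $\Sigma=(A^+)^{-1}-\Xi$ and $A^+\Xi=\Xi$. Hence

$$\operatorname{tr}\big((A-A^+)\Sigma\big)=\sum_i(\mu_i-1)+\operatorname{tr}\big((I-A)\Xi\big)\ge\sum_i(\mu_i-1).$$

This proves Eq. (A.1). At a minimizer of $\Psi$, every $\mu_i$ must equal one, so $A^+=A$.

Finally, the definition of $A^+$ gives, for every $A$,

$$\Sigma\preceq(A^+)^{-1},\qquad \operatorname{rank}(I-A^+)\le\sum_i\min\{1,\lambda_i(\Sigma)\}=\operatorname{tr}(A^+\Sigma). \tag{A.2}$$

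At a fixed point these are the two statements in Eq. (5). □

### A.2 RANDOM SPLITTING

**Lemma A.3** (Energy in a random subspace). *Let $[Y,Z]$ be a uniformly random orthonormal basis of a fixed subspace, where $Y$ has $u\ge1$ columns and $Z$ has $d$ columns. For $C\succ0$, let*

$$X=\frac{\operatorname{tr}(Y^\top CY)}{\operatorname{tr}(Z^\top CZ)}.$$

*(i) If $u\ge16$ and $d\ge4u$, then $\mathbb E(X-\tfrac12)_+\le1/(4u)$.*

*(ii) If $d\ge2u$, then $\Pr(X>\tfrac32)\le2.5/(u+1)$.*

*Proof.* Diagonalize the compression of $C$ to the subspace, with orthonormal eigenvectors $e_i$. Then $b=X/(1+X)$ is a fixed convex combination of the variables $\|Y^\top e_i\|^2$. Each has the $\mathrm{Beta}(u/2,d/2)$ law. By Jensen's inequality, the expectation of a convex function of $b$ is at most its expectation under that law.

(i) The function $b\mapsto(b/(1-b)-\tfrac12)_+$ is convex. Under the beta law, $b/(1-b)$ has mean and variance

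$$\mu=\frac u{d-2}<0.26,\qquad \frac{2\mu(1+\mu)}{d-4}<\frac{0.18}u,$$

where we used $d-4\ge3.75u$. The inequality $(x-\tfrac12)_+\le(x-\mu)^2/(2-4\mu)$ bounds the expectation by $0.18/(0.96u)<1/(4u)$.

(ii) The variable $b$ has mean $\nu=u/(u+d)\le1/3$. Its variance is at most

$$\frac{2\nu(1-\nu)}{u+d+2}\le\frac{4}{9(3u+2)}.$$

The event $X>3/2$ is the event $b>3/5$. Chebyshev's inequality bounds its probability by $6.25/(3u+2)\le2.5/(u+1)$. □

### A.3 TWO NESTED SUBSPACES

The number of eigenvalues that need damping can jump as the column weights change, which obstructs a direct fixed-point argument. We therefore use two subspaces. The smaller one varies continuously and supplies lower bounds on the denominators in Eq. (2). The larger one controls the numerators and need not vary continuously.

**Lemma A.4** (Nested subspaces). *Let $[U,Y,Z]$ be orthogonal, where $U$ and $Y$ have $u$ columns and $Z$ has at least one. In this basis let $A=A_U\oplus I\oplus I$, with $0\prec A_U\preceq I$. Put*

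$$\mathcal K=\{\Sigma:0\preceq\Sigma\preceq\tfrac12A^{-1}\}.$$

*There is a continuous map $\Sigma\mapsto\Gamma$ from $\mathcal K$ to the orthogonal projectors of rank $m-u$ with the following properties.*

*(i) $ZZ^\top\preceq\Gamma$ and $A\preceq3\Gamma+4YY^\top-2ZZ^\top$.*

*(ii) If $\Sigma\succ0$, there is a subspace $\mathcal H\supseteq\operatorname{range}(\Gamma)$ such that $v^\top\Sigma v\le\|v\|^2$ on $\mathcal H$ and $\operatorname{codim}\mathcal H<\operatorname{tr}(\Gamma\Sigma)$.*

*Proof.* Write $v=(x,y,z)$ in the given basis, and let $q(v)=v^\top(\Sigma-I)v$. Membership in $\mathcal K$ gives

$$q(x,y,z)\le\tfrac12x^\top A_U^{-1}x-\|x\|^2-\tfrac12\|y\|^2-\tfrac12\|z\|^2. \tag{A.3}$$

Thus $q$ is negative definite in $(y,z)$. Completing the square first in $z$ and then in $y$ yields

$$q(x,y,z)=x^\top Sx-\|Ry-Tx\|^2-\|R'z-T'(x,y)\|^2, \tag{A.4}$$

where $S$ is symmetric, $R,R'\succ0$, and $T,T'$ are linear maps. They are obtained from Schur complements and positive definite square roots, so they depend continuously on $\Sigma$. Moreover,

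$$x^\top Sx=\max_{y,z}q(x,y,z)\ge q(x,0,0)\ge-\|x\|^2,$$

and hence $S_-\preceq I$.

Define the $u\times u$ matrix

$$K=R^{-1}\big(T+S_+^{1/2}\big),$$

and let $\Gamma$ project onto $\mathcal G=\{(x,Kx,z)\}$, where $x$ and $z$ are free. This projector has rank $m-u$ and is continuous in $\Sigma$. On $\mathcal G$, Eq. (A.4) becomes

$$q(x,Kx,z)=-x^\top S_-x-\|R'z-T'(x,Kx)\|^2. \tag{A.5}$$

*Proof of (i).* The first inequality holds because $z$ is free in $\mathcal G$. Given $x$, choose $z$ so that the last square in Eq. (A.5) vanishes. Then $q\ge-\|x\|^2$, and comparison with Eq. (A.3) gives $K^\top K\preceq A_U^{-1}$. Since also $I\preceq A_U^{-1}$, we obtain

$$\|KA_U^{1/2}\|_2\le1,\qquad A_U\preceq2(I+K^\top K)^{-1}. \tag{A.6}$$

For any vector $g$, the formula for projection onto a graph gives

$$\|\Gamma g\|^2=a^2+\|g_Z\|^2,\qquad a=\big\|(I+K^\top K)^{-1/2}(g_U+K^\top g_Y)\big\|.$$

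By Eq. (A.6) and the triangle inequality, $\|A_U^{1/2}g_U\|\le\sqrt2\,a+\|g_Y\|$. The square of the right side is at most $3a^2+3\|g_Y\|^2$. Therefore

$$g^\top Ag\le3a^2+4\|g_Y\|^2+\|g_Z\|^2=3\|\Gamma g\|^2+4\|g_Y\|^2-2\|g_Z\|^2.$$

*Proof of (ii).* Let $E$ project onto the range of $S_+$, and let $s$ be its rank. Put

$$\mathcal H=\big\{(x,y,z):E(Ry-Tx)=S_+^{1/2}x\big\}.$$

Both sides of this equation lie in the range of $E$, and $ER$ has rank $s$. Hence $\mathcal H$ has codimension $s$. It contains $\mathcal G$. On $\mathcal H$ we have $\|Ry-Tx\|^2\ge x^\top S_+x$, so $q\le0$ by Eq. (A.4).

It remains to bound $s$. Take $x\in\operatorname{range}(E)$, $y=Kx$, and the $z$ that annihilates the last square in Eq. (A.5). These vectors form an $s$-dimensional subspace of $\mathcal G$ on which $v^\top\Sigma v=\|v\|^2$. This subspace contributes $s$ to $\operatorname{tr}(\Gamma\Sigma)$. Its orthogonal complement in $\mathcal G$ is nonzero, because $s\le u<\dim\mathcal G$. Since $\Sigma\succ0$, that complement contributes a positive amount. Thus $s<\operatorname{tr}(\Gamma\Sigma)$. □

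### A.4 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1 under (a).* By Lemma A.1, we may assume that every $C_j\succ0$. Put $u=8(r+1)$, so that $u\ge16$ and $m-2u\ge4u$. Lemma A.2 at level $u$ provides $0\prec A\preceq I$ with

$$\operatorname{rank}(I-A)\le u,\qquad \frac1n\sum_j\frac{C_j}{\operatorname{tr}(AC_j)}\preceq\frac{A^{-1}}u. \tag{A.7}$$

Choose $u$ orthonormal columns $U$ whose span contains $\operatorname{range}(I-A)$. Split their orthogonal complement into $Y$ and $Z$, with $u$ and $m-2u$ columns. Let $X_j$ be the ratio of Lemma A.3 for $C_j$. By part (i) of that lemma, we can fix the splitting so that

$$\frac1n\sum_j\delta_j\le\frac1u,\qquad \delta_j:=4\big(X_j-\tfrac12\big)_+. \tag{A.8}$$

Take $\mathcal K$ and $\Gamma(\Sigma)$ from Lemma A.4, and define the continuous map

$$\Theta(\Sigma)=\frac{r+1}n\sum_j\frac{C_j}{\operatorname{tr}(\Gamma(\Sigma)C_j)}.$$

We show that $\Theta$ maps $\mathcal K$ into itself. The two inequalities of Lemma A.4(i) give

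$$\operatorname{tr}(AC_j)\le3\operatorname{tr}(\Gamma C_j)+4\big(X_j-\tfrac12\big)\operatorname{tr}(Z^\top C_jZ)\le(3+\delta_j)\operatorname{tr}(\Gamma C_j).$$

Also $C_j/\operatorname{tr}(AC_j)\preceq A^{-1}$, because a positive semidefinite matrix of trace one is at most $I$. Eqs. (A.7) and (A.8) now give

$$0\prec\Theta(\Sigma)\preceq\frac{r+1}n\sum_j(3+\delta_j)\frac{C_j}{\operatorname{tr}(AC_j)}\preceq(r+1)\Big(\frac3u+\frac1u\Big)A^{-1}=\tfrac12A^{-1}.$$

The set $\mathcal K$ is compact and convex. By Brouwer's theorem, $\Theta$ has a fixed point $\Sigma$. It satisfies $\Sigma\succ0$ and $\operatorname{tr}(\Gamma\Sigma)=r+1$.

The subspace $\mathcal H$ of Lemma A.4(ii) therefore has codimension at most $r$. The range of $\Gamma$ has codimension $u\ge r$. Choose a subspace of codimension exactly $r$ between the two, and let $\Pi$ be its projector. Since $\Pi\succeq\Gamma$ and $\operatorname{range}(\Pi)\subseteq\mathcal H$,

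$$\mathcal M(\Pi)\preceq\frac1n\sum_j\frac{\Pi C_j\Pi}{\operatorname{tr}(\Gamma C_j)}=\frac{\Pi\Sigma\Pi}{r+1}\preceq\frac{\Pi}{r+1}.$$

This proves the upper bound. Proposition 1(i) gives the matching lower bound on $\Lambda^*$. □

*Proof of Theorem 1 under (b).* Let $V=\operatorname{range}(\sum_jC_j)$. If $\dim V\le r$, a coarse space containing $V$ gives $\mathcal M=0$.

Otherwise, by Lemma A.1, we may assume that each $C_j$ is positive definite on $V$. Apply Lemma A.2 within $V$ at a level $\rho<r+1$, and extend $A$ by the identity on $V^\perp$. Then $\operatorname{rank}(I-A)\le r$. In Eq. (6), choose $U$ inside $V$ and $Y$ inside $V^\perp$, which is possible by (b).

The map $L$ of Eq. (7) is an isometry on $V$, and $A$ preserves $V$. Eq. (5) therefore gives $\Lambda(\Pi)\le1/\rho$. Letting $\rho$ increase to $r+1$ shows that $\min_\Pi\Lambda(\Pi)\le1/(r+1)$. □

### A.5 THE EXPLICIT RULE AND GENERAL RANKS

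*Proof of Theorem 2.* If the test in step 2 fails, some $\mu_i$ in Eq. (A.1) lies outside $[0.99,1.01]$. Then $\Psi$ decreases by at least an absolute constant. Since $\Psi\ge0$ and $\Psi(I)\le\rho\log(m\chi)$, there are $O(r\log(m\chi))$ iterations.

When the test succeeds, Eq. (A.2) gives

$$\operatorname{rank}(I-A^+)\le\frac\rho{0.99}<r+1,\qquad \Sigma_\rho(A^+)\preceq1.01\,\Sigma_\rho(A)\preceq1.01\,(A^+)^{-1}.$$

Thus step 4 is possible. Write $A$ for the final matrix and put $H_j=A^{1/2}C_jA^{1/2}$. Then

$$\frac1n\sum_j\frac{H_j}{\operatorname{tr}H_j}\preceq\frac{1.04}{r+1}I. \tag{A.9}$$

By Eq. (7), $Q^\top C_jQ=LH_jL^\top$ and $\|L\|_2^2\le2$. For a vector $h$, let $a=\|h_U+(I-A_U)^{1/2}h_Y\|$. Then

$$\|h_U\|^2\le(a+\|h_Y\|)^2\le\tfrac92a^2+\tfrac97\|h_Y\|^2.$$

Since $\|Lh\|^2=a^2+\|h_Z\|^2$, it follows that

$$\|h\|^2\le\tfrac92\|Lh\|^2+\tfrac{16}7\|h_Y\|^2-\tfrac72\|h_Z\|^2. \tag{A.10}$$

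Let $X_j$ be the ratio of Lemma A.3 for $C_j$. The matrices $H_j$ and $C_j$ have the same diagonal blocks on $Y$ and $Z$. If $X_j\le3/2$, Eq. (A.10) gives $\operatorname{tr}H_j\le\tfrac92\operatorname{tr}(LH_jL^\top)$, because $\tfrac{16}7\cdot\tfrac32<\tfrac72$. By Eq. (A.9), these columns together contribute at most

$$\frac92\cdot2\cdot\frac{1.04}{r+1}=\frac{9.36}{r+1}$$

to $\Lambda(\Pi)$.

Each remaining column contributes at most $1/n$. Lemma A.3(ii), with $u=r$ and $d=m-2r\ge2r$, bounds their expected total contribution by $2.5/(r+1)$. The sum of the two bounds is less than $12/(r+1)$. □

*Proof of Corollary 1.* The lower bound is Proposition 1(i). For the upper bound, assume $C_j\succ0$ by Lemma A.1. Put $s=\min\{r,\lfloor(m-r)/3\rfloor\}$, so that $s+1\ge\min\{r+1,m-r\}/3$.

If $s=0$, the bound $\Lambda\le1$ suffices. Otherwise compress the $C_j$ to any subspace of dimension $m-r+s\ge4s$, and apply Theorem 2 there with rank $s$. Some outcome is a fine space of dimension $m-r$ with $\Lambda\le12/(s+1)$. The preliminary compression does not change $\mathcal M$ for this fine space. □

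### A.6 ROTATING THE COARSE BASIS

The next lemma is Rattray's theorem in its functional form (see Blagojević & Karasev, 2012). We include the standard parity proof.

**Lemma A.5** (Rattray). *Let $\phi:S^{r-1}\times S^{r-1}\to\mathbb R$ be continuous, symmetric, and odd in each argument. Then some orthonormal basis $o_1,\dots,o_r$ satisfies $\phi(o_a,o_b)=0$ for all $a\ne b$.*

*Proof.* Assume $r\ge2$. The group $\mathcal W$ of signed permutation matrices acts freely on $O(r)$ by right multiplication. It acts by conjugation on the symmetric matrices with zero diagonal. The map $O\mapsto(\phi(o_a,o_b))_{a\ne b}$ is equivariant. It therefore defines a section of a vector bundle of rank $\binom r2$ over the closed manifold $O(r)/\mathcal W$, which has the same dimension.

For $\phi_0(x,y)=x^\top\operatorname{diag}(1,\dots,r)y$, the section vanishes only at the class of the identity. Its derivative there sends a skew-symmetric matrix $\Omega$ to $((a-b)\Omega_{ab})_{a,b}$ and is invertible. The bundle thus has mod-two Euler number one, so every continuous section has a zero. □

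*Proof of Theorem 3.* Take $\Pi$ from Theorem 1. Eq. (3) gives

$$\mathbb E[D^fD^{f\top}]\preceq\tau^2\alpha_c^2\,\frac{r(m-r)}{m(r+1)}\,n\,\Pi\preceq\tau^2\alpha_c^2n\,\Pi.$$

On the unit sphere of the coarse space, define

$$\phi(p,p')=\sum_j\frac{p^\top C_jp'}{\big(\sqrt{p^\top C_jp}+\epsilon\big)\big(\sqrt{p'^\top C_jp'}+\epsilon\big)}.$$

The denominators are positive by assumption, so Lemma A.5 applies. Let $P$ be the basis it provides. Since $\mathbb E[NN^\top]_{ab}=\phi(p_a,p_b)$, this matrix is diagonal, with entries at most $n$. Hence

$$\mathbb E[D^cD^{c\top}]\preceq\alpha_c^2n\,PP^\top.$$

The choice of basis within the coarse space does not affect $D^f$. For a unit vector $v$, the triangle and Cauchy–Schwarz inequalities now give

$$\big(\mathbb E\|D^\top v\|^2\big)^{1/2}\le\alpha_c\sqrt n\,\big(\|P^\top v\|+\tau\|\Pi v\|\big)\le\alpha_c\sqrt{(1+\tau^2)n}.$$

This is the bound on the whole update. □
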